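\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\SN}{\operatorname{SN}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[True skewness of skew-normal scale mixtures]{True Skewness of Standard Skew-Normal Scale Mixtures in Every Dimension Except Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution is truly skewed if its Fr\'echet $p$-mean moves strictly in one direction as $p\ge1$ increases. Kovchegov, Negr\'on, Pertel and Wang proved this for the univariate skew-normal distribution. We prove it in every dimension $d\ne2$ for all scale mixtures of a skew-normal distribution with identity scale matrix and nonzero shape vector, assuming only a finite moment of some positive order. In dimension two the statement is false: the $p$-mean of the unmixed distribution turns back exactly once. For any scale matrix whose top eigenspace contains a direction orthogonal to the shape vector, we determine exactly when the skew-normal distribution is truly skewed. We also extend the known results for the L\'evy, chi-squared and Weibull distributions to their products with suitable Gaussian distributions.
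\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The sign of skewness is traditionally read from one of Pearson's three coefficients: the standardized third central moment, or the standardized difference between the mean and either the mode or the median. These signs can disagree. Kovchegov \cite{K} observed that each coefficient compares two members of a single family of centers, and proposed to ask that the whole family be ordered. We need this notion for random vectors. Throughout, $|\cdot|$ is the Euclidean norm, and the distributions whose centers we study have a density and, if univariate, a unique median.

\begin{definition}
For a random vector $X$ in $\R^d$, let $\D=\{p\ge1:E|X|^{p-1}<\infty\}$. For $p\in\D$, the \textbf{$p$-mean} $\nu_p$ is the unique minimizer of $a\mapsto E[|X-a|^p-|X|^p]$. Equivalently, it is the unique solution of
\[E\big[(X-\nu_p)|X-\nu_p|^{p-2}\big]=0.\]
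\end{definition}

Thus $\nu_1$ is the (spatial) median and $\nu_2$ is the mean.

\begin{definition}\label{D:true}
Suppose $\D\ne\{1\}$ and let $u$ be a unit vector. We call $X$ \textbf{truly skewed in the direction $u$} if $\nu_{p'}-\nu_p$ is a positive multiple of $u$ whenever $p<p'$ lie in $\D$. We call $X$ \textbf{truly skewed} if this holds for some $u$.
\end{definition}

For $d=1$ and $u=1$ this is true positive skewness in the sense of \cite[Definition 3]{K}. For unimodal distributions one may also ask that the mode precede $\nu_1$. This is not part of our definition; Remark \ref{R:mode} lists the cases in which we obtain it.

\subsection{Existing results on true skewness}

The starting point of this paper is the following result.

\begin{theorem}[{Kovchegov, Negr\'on, Pertel and Wang \cite[Theorems 2.11--2.14]{KNPW}}]\label{T:old}
The L\'evy distribution, the chi-squared distributions, the Weibull distributions of shape $k<1/(1-\log2)$, and the skew-normal distributions of shape $\alpha>0$ are truly positively skewed. In each case the mode is smaller than the median.
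\end{theorem}

Its proof shows that the density, folded about a $p$-mean, crosses itself once. This technique goes back to work on the mean--median--mode inequality \cite{GM,MacG,vZ} and was adapted to $p$-means in \cite{K}.

Two extensions of the skew-normal case are raised in \cite[Section 4]{KNPW}. One is to skewed versions of other symmetric distributions. The other is to higher dimensions, where the authors consider the unit tangent $\tau_p=\nu_p'/|\nu_p'|$ and recall a conjecture from \cite{K} that its limit as $p\to\sup\D$ can be interpreted as the direction of skewness. They prove no multivariate theorem, but the caption of their Figure 1 describes $\tau_p$ as independent of $p$ for bivariate skew-normal distributions.

Our main result, Theorem \ref{T:main}, makes both extensions at once. With identity scale matrix, the scale mixtures of skew-normal distributions introduced by Branco and Dey \cite{BD} are truly skewed in every dimension $d\ne2$, provided that the shape vector is nonzero and $\D\ne\{1\}$. The closest result we know for this class is that of Capitanio \cite{Cap}, who showed that the location parameter, the mode and the mean are collinear. Theorem \ref{T:plane} shows that dimension two must be excluded: for the bivariate skew-normal distribution with identity scale matrix, $\tau_p$ ultimately points \emph{against} the shape vector.

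We use without further comment some standard facts about log-concavity. Marginals and convolutions of log-concave functions are log-concave \cite{Pre}, and a log-concave density has a nondecreasing hazard rate. Lemma \ref{L:ratio}(b) is a form of the classical moment inequality for monotone hazard rates \cite{BMP}, and Lemma \ref{L:Descartes} is a case of Descartes' rule of signs \cite{Karlin}.

\section{Results}

Below, $N$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $\chi^2_n$ is a chi-squared variable with $n$ degrees of freedom. Each is independent of all other variables in the same formula. The first coordinate vector is $e_1$.

\subsection{A criterion for true skewness in higher dimensions}\label{S:crit}

A function has \emph{pattern} $(-,+)$ on an interval if it is $\le0$ to the left of some point and $\ge0$ to its right. That point may be an endpoint.

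\begin{definition}
Let $S$ be a real random variable whose density $f$ is positive exactly on an interval. We say that $S$ has the \textbf{crossing property} if, for every $a$ not less than its median, the function
\[D_a(x)=f(a+x)-f(a-x),\qquad x>0,\]
has pattern $(-,+)$ and is not almost everywhere zero.
\end{definition}

\begin{proposition}\label{P:cross}
All the distributions in Theorem \ref{T:old} have the crossing property. So does every distribution with a strictly decreasing density on $(0,\infty)$.
\end{proposition}

\begin{theorem}\label{T:lift}
Let $S$ have the crossing property and let $\sigma\ge0$. Let $Y$ be a symmetric random vector in $\R^{d-1}$, independent of $S$, with a density and all moments finite (for $d=1$, read $Y=0$). Put
\[X=(S+\sigma N,\,Y),\qquad W=|Y|^2+\sigma^2\chi^2_2.\]
Then $\nu_p=t_pe_1$, where $t_p$ is at least the median of $S$ and is strictly increasing on $\D\cap[1,2]$. If $W=0$ or $W$ has a log-concave density, then $t_p$ is strictly increasing on all of $\D$.
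\end{theorem}

The case $W=0$ is the monotonicity in Theorem \ref{T:old}. For the L\'evy distribution $\D=[1,3/2)$, so no condition on $W$ is needed. In general some condition is needed, even for Gaussian $Y$.

\begin{corollary}\label{C:gauss}
In Theorem \ref{T:lift}, let $d\ge2$, let $\D\neq\{1\}$, and let $Y$ be Gaussian. Let $x_1$ be the largest eigenvalue of $\Cov Y$.
\begin{enumerate}
\item[(a)] If $x_1$ is a multiple eigenvalue, or if $x_1\le\sigma^2$, then $X$ is truly skewed in the direction $e_1$.
\item[(b)] If $x_1$ is simple and all moments of $S$ are finite, then for all sufficiently large $L$ the vector $(S,LY)$ is not truly skewed.
\end{enumerate}
\end{corollary}

\subsection{Scale mixtures of skew-normal distributions}\label{S:mix}

\begin{definition}
The \textbf{skew-normal distribution} $\SN_d(\Sigma,\lambda)$, with positive definite scale matrix $\Sigma$ and shape vector $\lambda\in\R^d$, has density
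$2\phi_d(y;\Sigma)\Phi(\lambda^\top\Sigma^{-1/2}y)$, where $\phi_d(\cdot\,;\Sigma)$ is the centered normal density with covariance $\Sigma$. We call it \textbf{standard} if $\Sigma=I$.
\end{definition}

We always assume $\lambda\ne0$, and we write
\[\alpha=|\lambda|,\qquad\delta=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad\theta=\frac{\Sigma^{1/2}\lambda}{\sqrt{1+\alpha^2}}.\]

\begin{theorem}\label{T:main}
Let $d\ne2$ and $Z\sim\SN_d(I,\lambda)$. Let $\xi>0$ be any random variable independent of $Z$ with $E\xi^\epsilon<\infty$ for some $\epsilon>0$. Then $\xi Z$ is truly skewed in the direction $\lambda/|\lambda|$.
\end{theorem}

The skew-normal case of Theorem \ref{T:old} corresponds to $d=1$ and constant $\xi$. Other choices of $\xi$ give the skew-$t$ distributions with any number of degrees of freedom, the skew-slash distributions, and the contaminated skew-normal distributions. By a linear change of variables, the theorem holds for every $\Sigma$, with direction $\theta/|\theta|$, if the $p$-means are defined by the Mahalanobis norm $|\Sigma^{-1/2}\cdot|$.

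\begin{remark}\label{R:mode}
Let $S$ be as in Theorem \ref{T:old} and let $Y$ be an independent nondegenerate centered Gaussian vector. The mode of $(S,Y)$ is the mode of $S$ times $e_1$, so it strictly precedes $\nu_1$ by Theorems \ref{T:old} and \ref{T:lift}. This includes $\SN_d(I,\lambda)$ for every $d$. We make no claim about the mode for nonconstant $\xi$.
\end{remark}

\subsection{Other scale matrices}\label{S:gen}

We return to the Euclidean norm. Let $\mathcal E$ be the intersection of $\lambda^\perp$ with the eigenspace of the largest eigenvalue of $\Sigma$, and let $k=\dim\mathcal E$. For example, $k\ge1$ whenever that eigenvalue is multiple, and $k=d-1$ if $\Sigma=I$.

\begin{theorem}\label{T:gen}
Let $X\sim\SN_d(\Sigma,\lambda)$ and suppose $k\ge1$.
\begin{enumerate}
\item[(a)] There are constants $c,\kappa>0$ such that, as $p\to\infty$,
\[\nu_p\to c\,\theta,\qquad p^2\nu_p'\to(k-2)\kappa\,\theta.\]
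Hence $\tau_p\to-\theta/|\theta|$ if $k=1$, and $\tau_p\to\theta/|\theta|$ if $k\ge3$. If $\Sigma=I$, then $c=1$ and $\kappa=1/(2\delta^2)$.
\item[(b)] $X$ is truly skewed if and only if $k\ge2$ and $\lambda$ is an eigenvector of $\Sigma$.
\end{enumerate}
\end{theorem}

\subsection{The bivariate skew-normal distribution}\label{S:plane}

For the standard distribution in the plane we can describe the whole trajectory.

\begin{theorem}\label{T:plane}
Let $X\sim\SN_2(I,\lambda)$, so that $\nu_p=t_p\lambda/|\lambda|$. There is $p_*\in(2,\infty)$ such that $t_p$ is strictly increasing on $[1,p_*]$ and strictly decreasing on $[p_*,\infty)$. Moreover,
\[t_p=\delta+\frac1{2\delta p}+o(1/p)\qquad\text{as }p\to\infty.\]
Consequently, $\SN_d(I,\lambda)$ is truly skewed if and only if $d\ne2$.
\end{theorem}

\section{Proofs}

If the law of $X=(X_1,Y)$ is invariant under $Y\mapsto-Y$, then $\nu_p=t_pe_1$ by uniqueness. By convexity,
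\[V_p(a):=E\big[(X_1-a)|X-ae_1|^{p-2}\big]\quad\text{has the sign of }t_p-a.\]
We write $s=p/2-1$ throughout, so $s\ge-1/2$. The digamma function is denoted by $\psi$.

Two elementary facts will be used repeatedly. First, suppose that $D$ has pattern $(-,+)$ with change point $c\in(0,\infty)$ and is not almost everywhere zero. If $v>0$, $\rho$ is strictly increasing, and the integrals converge, then
\begin{equation}\label{E:cross}
\int_0^\infty\rho\,vD\,dx>\rho(c)\int_0^\infty vD\,dx.
\end{equation}
Second, let $E_s$ denote expectation under the probability measure proportional to $w^s\,m(dw)$, for a fixed measure $m$ on $(0,\infty)$. Then
\begin{equation}\label{E:tilt}
\frac{d}{ds}E_s\,g(w)=\Cov_s(g(w),\log w)\ge0\quad\text{for nondecreasing }g,
\end{equation}
with strict inequality unless $g$ is almost surely constant.

\subsection{Proofs of results for Section \ref{S:crit}}

\begin{proof}[Proof of Proposition \ref{P:cross}]
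For a strictly decreasing density, $D_a<0$ on $(0,a)$ and $D_a>0$ on $(a,\infty)$. This covers $\chi^2_1$, $\chi^2_2$, and Weibull shapes $k\le1$.

In the other cases, take standard location and scale and put $R(x)=\log f(a+x)-\log f(a-x)$ wherever $f(a-x)>0$. We have $R(0)=0$, and $D_a(x)>0$ wherever $f(a-x)=0$. So it suffices to show that $R'$ has pattern $(-,+)$ and is not identically zero.

For $\chi^2_n$ with $n\ge3$, the function $R'(x)=(n-2)a/(a^2-x^2)-1$ is increasing. For the L\'evy distribution, $R'(x)$ has the sign of the increasing function $a^2+x^2-3a(a^2-x^2)$. For the skew-normal distribution we use $(\log\Phi)'''>0$; see \cite{Sam} or the proof of \cite[Theorem 2.14]{KNPW}. It gives $(\log f)'''>0$ and hence $R''>0$.

For the Weibull distribution with $1<k<1/(1-\log2)$ and $0<y<1$, the sign of $R'(ay)$ is that of
\[\frac{2(k-1)}{ka^k}-P(y),\qquad P(y)=(1-y)(1+y)^k+(1+y)(1-y)^k.\]
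This is negative at $y=0$, because $a^k\ge\log2>(k-1)/k$. It remains to show that $-P'$ has pattern $(-,+)$. With $y_0=(k-1)/(k+1)$,
\[P'(y)=(k+1)\big[(1+y)^{k-1}(y_0-y)-(1-y)^{k-1}(y_0+y)\big].\]
This is negative for $y\ge y_0$. For $y<y_0$ it has the sign of $(k-1)\artanh y-\artanh(y/y_0)$. The last function vanishes at $0$, and its derivative has the sign of $(k-1)y_0^2-y_0-(k-1-y_0)y^2$, which decreases in $y$. This gives the required pattern.
\end{proof}

\begin{lemma}\label{L:ratio}
Let $U>0$ satisfy $EU^t<\infty$ for all $t\ge-2$, and put $r(s)=s\,EU^{s-1}/EU^s$.
\begin{enumerate}
\item[(a)] The ratio $EU^{s-1}/EU^s$ is nonincreasing in $s$. Hence $r'(s)>0$ for $s\le0$.
\item[(b)] If $U$ has a log-concave density, then $r'(s)\ge0$ for $s>0$. The inequality is strict if $U$ is bounded away from $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{E:tilt} with $g(w)=-1/w$. For (b), let $\bar F$ be the survival function of $U$ and $h$ its hazard rate, which is nondecreasing. Then
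\[r(s)=\frac{\int_0^\infty h(w)w^{s-1}\bar F(w)\,dw}{\int_0^\infty w^{s-1}\bar F(w)\,dw},\]
so \eqref{E:tilt} applies. If $U$ is bounded away from $0$, then $h$ vanishes near $0$ and is not constant.
\end{proof}

With $\sigma$, $Y$ and $W$ as in Theorem \ref{T:lift}, define
\begin{equation}\label{E:v}
v_p(x)=E\Big[(x+\sigma N)\big((x+\sigma N)^2+|Y|^2\big)^s\Big].
\end{equation}
This function is odd. It is nondecreasing, being the derivative of a convex function.

\begin{lemma}\label{L:kernel}
For $x>0$,
\begin{equation}\label{E:v2}
v_p(x)=x\,E\big((x+\sigma N)^2+W\big)^s>0.
\end{equation}
The function $\Lambda_p(x):=\partial_p\log v_p(x)$ is strictly increasing in $x>0$ in each of the following cases: $p\le2$; $W=0$; $W$ has a log-concave density.
\end{lemma}

\begin{proof}
For $z>0$, completing the square gives
\[E\big[(x+\sigma N)e^{-z(x+\sigma N)^2}\big]=\frac{x\,Ee^{-z(x+\sigma N)^2}}{1+2\sigma^2z}=x\,Ee^{-z((x+\sigma N)^2+\sigma^2\chi_2^2)}.\]
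By uniqueness of Laplace transforms, the function $w\mapsto e^{-zw}$ in the outer terms may be replaced by $w\mapsto(w+|Y|^2)^s$. This proves \eqref{E:v2}.

Put $K_s(u)=E(u+W)^s$ for $u>0$. Then $\partial_u\log K_s(u)$ is the function $r(s)$ for $U=u+W$, and it equals $s/u$ if $W=0$. By Lemma \ref{L:ratio}, $\partial_s\log K_s(u)$ is strictly increasing in $u$ in all three cases. This settles $\sigma=0$.

If $\sigma>0$, then $2\Lambda_p(x)$ is the mean of $\partial_s\log K_s(y^2)$ under the density on $y>0$ proportional to
\[K_s(y^2)\,e^{-y^2/2\sigma^2}\cosh(xy/\sigma^2).\]
These densities increase strictly with $x$ in the likelihood ratio order, so the mean increases strictly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lift}]
Conditioning on $S$ gives
\begin{equation}\label{E:V}
V_p(a)=E\,v_p(S-a)=\int_0^\infty v_pD_a\,dx.
\end{equation}
Let $m$ be the median of $S$. Since $\int D_m=0$, the change point $c$ of $D_m$ lies in $(0,\infty)$, and $V_p(m)=\int(v_p-v_p(c))D_m\ge0$. Thus $t_p\ge m$.

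Now let $p<p'$ lie in the stated range, and put $a=t_p$. Since $\int v_pD_a=0$, the change point of $D_a$ also lies in $(0,\infty)$. By Lemma \ref{L:kernel}, $\rho=v_{p'}/v_p$ is strictly increasing. Now \eqref{E:cross} gives $V_{p'}(a)>0$, that is, $t_{p'}>t_p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:gauss}]
(a) Let $Y'$ be a centered Gaussian vector whose covariance has eigenvalues $x_j\in(0,x]$. The density of $x\chi_2^2+|Y'|^2$ at $w$ is proportional to
\[e^{-w/2x}\int_{|y|\le\sqrt w}\exp\Big(-\frac12\sum_j\Big(\frac1{x_j}-\frac1x\Big)y_j^2\Big)dy.\]
As a function of the radius of the ball, the integral is increasing, and it is log-concave by Pr\'ekopa's theorem. It is therefore log-concave in $w$. If $x_1\le\sigma^2$, apply this to $W$. If $x_1$ is multiple, apply it to $|Y|^2$ and convolve with the law of $\sigma^2\chi_2^2$. Either way Theorem \ref{T:lift} applies.

(b) Normalize $x_1=1$, and put $M_n=E|Y|^{2n}$ and $r_n=nM_{n-1}/M_n$. For $p=2n+2$, the equation for $t_p$ is polynomial in $t$ and $L^{-2}$, of the form
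\[E(S-t)+L^{-2}r_nE(S-t)^3+O(L^{-4})=0.\]
Hence $t_{2n+2}=ES+L^{-2}r_nE(S-ES)^3+O(L^{-4})$. The third central moment is positive, since $S$ is truly positively skewed. Also $t_4>t_2$ for large $L$. So it suffices to show that the sequence $r_n$ is not nondecreasing.

The numbers $a_n=M_n/(2^nn!)$ are the Taylor coefficients of $\prod_j(1-x_jz)^{-1/2}$, where the $x_j$ are the eigenvalues of $\Cov Y$. The radius of convergence is $1$. Since $x_1$ is simple, $(a_n)$ is the convolution of a null sequence with a summable one, so $a_n\to0$. If $2r_n=a_{n-1}/a_n$ were nondecreasing, its limit would be the radius $1$. This would force $a_{n-1}\le a_n$ for all $n$, a contradiction.
\end{proof}

\subsection{Proofs of results for Section \ref{S:mix}}

We use the representation \cite{ADV} of $\SN_d(\Sigma,\lambda)$ as the law of
\begin{equation}\label{E:rep}
T\theta+G,
\end{equation}
where $T$ has the law of $|N|$ and $G$ is an independent centered Gaussian vector with covariance $\Sigma-\theta\theta^\top$.

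In this subsection $\Sigma=I$, and we rotate so that $\lambda=\alpha e_1$. Then $Z$ is the vector of Theorem \ref{T:lift} with $S=\delta T$, $\sigma^2=1-\delta^2$, and $Y$ standard normal. The symbols $V_p$, $t_p$, $v_p$ and $\Lambda_p$ refer to $Z$. Since $d\ne2$, the variable $W=\sigma^2\chi^2_2+\chi^2_{d-1}$ has a log-concave density, so $\Lambda_p$ is strictly increasing for every $p$.

To handle mixtures we must compare different scales. For this we show that $\Lambda_p$ grows, essentially, no faster than the logarithm. Put
\[\mu_p(x)=\Lambda_p(x)-\log x,\qquad\mu_p^+=\max(\mu_p,0).\]

\begin{lemma}\label{L:high}
If $d\ge3$, then $\mu_p$ is nonincreasing for every $p\ge1$.
\end{lemma}

\begin{proof}
For $A,B>0$ let
\[U=(1+\sqrt A\,N)^2+A\chi_2^2+(A+B)\chi^2_{d-1},\qquad M(s,A,B)=EU^s.\]
By \eqref{E:v2} and scaling, $\mu_p(x)=\frac12\partial_s\log M(s,\sigma^2/x^2,\delta^2/x^2)$. It therefore suffices to show that $\partial_A\log M$ and $\partial_B\log M$ are nondecreasing in $s$.

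The sum of the first two terms of $U$ has density proportional to $e^{-u/2A}\sinh(\sqrt u/A)$, which is log-concave. The third term has a log-concave density because $d\ge3$. So the density $f_U$ of $U$ is log-concave.

Now $U$ is the squared norm of a Gaussian vector in $\R^{d+2}$, and increasing $A$ adds the same variance to every coordinate. In $\R^{d+2}$ we have $\Delta|y|^{2s}=2s(2s+d)|y|^{2s-2}$. This holds also in the sense of distributions, since $2s>-d$. The heat equation gives
\[\partial_A\log M=s(2s+d)\frac{EU^{s-1}}{EU^s}.\]
For $s\ge0$ this is nondecreasing by Lemma \ref{L:ratio}(b). For $-1/2\le s\le0$, both $-s(2s+d)$ and $EU^{s-1}/EU^s$ are nonnegative and nonincreasing, which gives the same conclusion.

Next, let $f_n$ be the density of $y\chi^2_n$. Then $\partial_yf_n=\frac n{2y}(f_{n+2}-f_n)$. With $y=A+B$ this yields
\[\partial_B\log M=\frac{d-1}{2y}\left(\frac{E(U+y\chi_2^2)^s}{EU^s}-1\right).\]
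The quotient is the mean of $g(u)=Ef_U(u-y\chi_2^2)/f_U(u)$ under the density proportional to $u^sf_U(u)$. By log-concavity $g$ is nondecreasing, and \eqref{E:tilt} completes the proof.
\end{proof}

On the line we prove a weaker statement.

\begin{lemma}\label{L:line}
If $d=1$, then $\mu_p^+$ is nonincreasing and $\mu_p\ge-\pi^2/48$ for every $p\ge1$. Moreover, $\mu_p\ge0$ for $p\ge3/2$.
\end{lemma}

\begin{proof}
Changing $\sigma$ only rescales the argument of $\mu_p$, so take $\sigma=1$ in \eqref{E:v}. Put $q=p-1$ and $v(x)=v_p(x)=E[\sgn(x+N)|x+N|^q]$. Homogeneity and the heat equation give $v''+xv'=qv$. Thus $w=\partial_qv$ satisfies $w''+xw'=qw+v$. With $Q=e^{x^2/2}v^2$ it follows that $(e^{x^2/2}(w'v-wv'))'=Q$. Since $v(0)=w(0)=0$ and $v'(0)=E|N|^{q+1}$, we obtain
\begin{equation}\label{E:Lambda}
\Lambda_p'(x)=\frac1{Q(x)}\int_0^xQ,\qquad\Lambda_p(0+)=\tfrac12\log2+\tfrac12\psi(1+q/2).
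\end{equation}
Hence $\mu_p'$ has the sign of $\Xi(x)=\int_0^xQ-Q(x)/x$. With $\varepsilon=xv'/v$ we have $\Xi(0+)=0$, $\varepsilon(0+)=1$, and
\[\Xi'=\frac{Q}{x^2}(1-2\varepsilon),\qquad x\varepsilon'=\varepsilon-\varepsilon^2+x^2(q-\varepsilon).\]
At any point where $\varepsilon=1/2$, therefore, $x\varepsilon'=\frac14-x^2(\frac12-q)$.

If $q\ge1/2$, this is positive, so $\varepsilon$ never reaches $1/2$ and $\mu_p$ is decreasing. If $q<1/2$, put $x_*=(2-4q)^{-1/2}$. For the same reason $\varepsilon>1/2$ on $(0,x_*)$, while on $(x_*,\infty)$ the level $1/2$ can only be crossed downwards. So $\Xi'$ has pattern $(-,+)$, and hence so do $\Xi$ and $\mu_p'$. In both cases
\[\mu_p(x)=\frac{E[\sgn(1+N/x)|1+N/x|^q\log|1+N/x|]}{E[\sgn(1+N/x)|1+N/x|^q]}\to0\qquad(x\to\infty)\]
by uniform integrability. It follows that $\mu_p^+$ is nonincreasing, and that $\mu_p\ge0$ for $p\ge3/2$.

Finally let $p<3/2$. By Lemma \ref{L:kernel}, $v_p(y)/v_p(x)\ge v_{3/2}(y)/v_{3/2}(x)$ for $0<y<x$. So \eqref{E:Lambda} gives $\Lambda_p'\ge\Lambda_{3/2}'$, and
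\[\mu_p\ge\mu_{3/2}+\Lambda_p(0+)-\Lambda_{3/2}(0+)\ge-\tfrac12\big(\psi(5/4)-\psi(1)\big)\ge-\tfrac18\psi'(1)=-\frac{\pi^2}{48}.\qedhere\]
\end{proof}

The next inequality is the main step. What matters is that $C(p)$ does not depend on $b$.

\begin{proposition}\label{P:key}
If $d\ne2$, there is a continuous function $C$ on $[1,\infty)$ such that
\begin{equation}\label{E:key}
\partial_pV_p(b)>\big(\log b+C(p)\big)V_p(b)\qquad\text{for all }b>0,\ p\ge1.
\end{equation}
\end{proposition}

\begin{proof}
Put $C(p)=\mu_p(t_p)$ if $d\ge3$, and $C(p)=\mu_p^+(t_p)$ if $d=1$. Here $t_p>0$ by Theorem \ref{T:lift}. Also $t_p$ is continuous, because $V_p(a)$ is continuous in $p$ and has the sign of $t_p-a$. So $C$ is continuous.

The density $f$ of $\delta T$ is strictly decreasing on $(0,\infty)$, so $D_b$ changes sign exactly at $b$. By \eqref{E:V} and \eqref{E:cross},
\begin{equation}\label{E:basic}
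\partial_pV_p(b)-V_p(b)\log b=\int_0^\infty(\Lambda_p-\log b)\,v_pD_b\,dx>\mu_p(b)V_p(b).
\end{equation}
Thus \eqref{E:key} holds whenever $(\mu_p(b)-C(p))(t_p-b)\ge0$. For $d\ge3$ this is always so, by Lemma \ref{L:high}. For $d=1$ it is so if $b\ge t_p$ or $\mu_p(b)\ge0$, by Lemma \ref{L:line}.

There remains the case $d=1$, $b<t_p$, $\mu_p(b)<0$. Lemma \ref{L:line} then gives $C(p)=0$ and $p<3/2$, and we must show that the integral in \eqref{E:basic} is positive. On $(0,b)$ we have $\Lambda_p<\Lambda_p(b)<\log b$ and $D_b<0$, so this interval contributes a positive amount. With $\ell=\pi^2/48$, the rest of the integral is at least
\[\int_b^\infty\Big(\log\frac xb-\ell\Big)v_p(x)f(b+x)\,dx\ \ge\ v_p(be^\ell)\int_b^\infty\Big(\log\frac xb-\ell\Big)f(b+x)\,dx,\]
because $v_p$ is nondecreasing. Substitute $x=b(1+u)$. It suffices to show that $E\log(1+U)\ge\ell$, where $U>0$ has density proportional to $\exp(-b^2(2+u)^2/2\delta^2)$.

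By Theorem \ref{T:lift}, $b<t_p<t_2=\delta\sqrt{2/\pi}$. Put $L=\pi/4$. For $0<u<L$,
\[\frac{b^2}{\delta^2}(2+u)(L-u)\le\frac2\pi\cdot2L=1.\]
Comparing logarithmic derivatives, we see that $U$ dominates, in the likelihood ratio order, a variable $U_0$ with density proportional to $(L-u)_+$. Therefore
\[E\log(1+U)\ge EU_0-\tfrac12EU_0^2=\frac L3-\frac{L^2}{12}=\frac\pi{12}-\frac{\pi^2}{192}>\frac{\pi^2}{48}.\]
The last inequality is equivalent to $\pi<16/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
By \eqref{E:key}, $V_p(b)\,b^{-p}\exp(-\int_1^pC)$ is strictly increasing in $p$. So for $p<p'$ there is a constant $K>0$ such that
\begin{equation}\label{E:finite}
V_{p'}(b)>K\,b^{p'-p}V_p(b)\qquad\text{for all }b>0.
\end{equation}
Suppose $E\xi^{p'-1}<\infty$. The analogue of $V_p$ for $\xi Z$ is $\widetilde V_p(a)=E[\xi^{p-1}V_p(a/\xi)]$. Let $ae_1$ be the $p$-mean of $\xi Z$. Since $V_p(0)>0$, we have $\widetilde V_p(0)>0$ and hence $a>0$. Put $b=a/\xi$ in \eqref{E:finite}, multiply by $\xi^{p'-1}$, and take expectations. This gives
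\[\widetilde V_{p'}(a)>Ka^{p'-p}\,\widetilde V_p(a)=0.\]
So the $p'$-mean of $\xi Z$ is $a'e_1$ with $a'>a$.
\end{proof}

\subsection{Proofs of results for Section \ref{S:gen}}

\begin{lemma}\label{L:asym}
Let $\beta\ge1/2$, let $\gamma_\beta$ be a gamma variable with shape $\beta$ and scale $1$, and put $n=s+\beta$. Define $A_n(w)$ for $w>0$ by
\[E(w+\gamma_\beta)^s=\frac{\Gamma(n)}{\Gamma(\beta)}\,e^wA_n(w).\]
Then, uniformly in $w>0$ and $n\ge5$,
\[A_n(w)=1+O\Big(\frac{(1+w)^5}{n}\Big),\qquad\partial_nA_n(w)=\frac{(\beta-1)w}{(n-1)^2}+O\Big(\frac{(1+w)^5}{n^{5/2}}\Big).\]
\end{lemma}

\begin{proof}
A shift of the integration variable shows that $A_n(w)=E\,j(w/\gamma_n)$, where $j(z)=(1-z)^{\beta-1}\1_{\{z<1\}}$. Hence $\partial_nA_n(w)=E[j(w/\gamma_n)(\log\gamma_n-\psi(n))]$. Write
\[j(z)=1-(\beta-1)z+O(z^2)+O\big((1-z)^{-1/2}\1_{\{1/2<z<1\}}\big).\]
The first two terms contribute $1-(\beta-1)w/(n-1)$ to $A_n$, and the derivative of this expression to $\partial_nA_n$. The third contributes $O(w^2n^{-2})$ to $A_n$. It contributes $O(w^2n^{-5/2})$ to $\partial_nA_n$ by Cauchy--Schwarz, since $E\gamma_n^{-4}=O(n^{-4})$ and $\operatorname{Var}\log\gamma_n=O(1/n)$.

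The fourth term involves only values $y\in(w,2w)$ of $\gamma_n$. There the density of $\gamma_n$ is $O(w^3n^{-3})$, because the density of $\gamma_{n-3}$ is at most $1$. Also $\int_w^{2w}(1-w/y)^{-1/2}dy=O(w)$. So this term contributes $O(w^4n^{-3}(|\log w|+\log n))$ to both quantities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gen}]
Rescale so that the largest eigenvalue of $\Sigma$ is $1$. An eigenvector of $\Sigma$ is orthogonal to $\lambda$ if and only if it is orthogonal to $\theta$. So \eqref{E:rep} splits $X$ into a standard normal vector $Y$ in $\mathcal E$ and an independent vector $X'=T\theta+G'$ in $\mathcal E^\perp$. By symmetry $\nu_p\in\mathcal E^\perp$, and in part (a) we work in that space. Put $w_a=|X'-a|^2/2$ and $F(a)=Ee^{w_a}$.

\smallskip
\textbf{Step 1: the minimizer of $F$.} For a unit vector $y\in\mathcal E^\perp$, we have $y^\top\Sigma y-(\theta^\top y)^2<1$, since equality would place $y$ in $\mathcal E$. So $B=(I-\Cov G')^{-1}$ is positive definite. Put $\eta=B\theta$ and $\varrho=\theta^\top\eta>0$. The matrix $B^{-1}-\theta\theta^\top=I-\Sigma$ is positive semidefinite, so $\varrho\le1$.

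Reweight the underlying probability measure by $e^{w_a}/F(a)$. Completing the square shows that $T$ then has density proportional to
\begin{equation}\label{E:T}
\exp\big(-(1-\varrho)t^2/2-(\eta^\top a)t\big),\qquad t>0,
\end{equation}
and that, given $T$, the vector $X'-a$ is Gaussian with mean $B(T\theta-a)$ and covariance $B-I$. The same computation shows that $E[e^{w_a}(1+w_a)^m]<\infty$ for all $m$ on the half-space $\eta^\top a>0$.

For $a=c\theta$, the mean of \eqref{E:T} is a positive, continuous, decreasing function of $c>0$. Let $c$ be its fixed point. Write $\widetilde E$ for the reweighted expectation at $a=c\theta$, and put $m_j=\widetilde E(T-c)^j$. Then $m_1=0$. Also $m_3>0$ by \eqref{E:cross}, because \eqref{E:T} is strictly decreasing. At $a=c\theta$ we find
\[\widetilde E(X'-a)=0,\qquad\widetilde E[(X'-a)w_a]=\tfrac12m_3|\eta|^2\eta,\]
\[H:=I+\widetilde E[(X'-a)(X'-a)^\top]=B+m_2\eta\eta^\top.\]
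The first identity says that $c\theta$ minimizes the strictly convex function $F$. Since $H\theta=(1+\varrho m_2)\eta$, the other two give
\begin{equation}\label{E:kappa}
H^{-1}\widetilde E[(X'-a)w_a]=\kappa\theta,\qquad\kappa=\frac{m_3|\eta|^2}{2(1+\varrho m_2)}>0.
\end{equation}
If $\Sigma=I$, then $\varrho=1$ and $|\eta|=1/\delta$, and \eqref{E:T} is an exponential density. In that case $c=1$, $m_2=1$, $m_3=2$, and $\kappa=1/(2\delta^2)$.

\smallskip
\textbf{Step 2: proof of (a).} Apply Lemma \ref{L:asym} with $\beta=k/2$ and $\gamma_\beta=|Y|^2/2$. The point $\nu_p$ minimizes the convex function $a\mapsto E[e^{w_a}A_{n+1}(w_a)]$. As $n\to\infty$ this converges to $F$ on the half-space, and so $\nu_p\to c\theta$.

Moreover, $\nu_p$ is the zero of $\Psi(n,a)=E[(X'-a)e^{w_a}A_n(w_a)]$. From the definition of $A_n$ we have $\partial_w(e^wA_n)=\frac s{n-1}e^wA_{n-1}$. For $m\ge1$ the function $e^{w_a}(1+w_a)^m$ is convex in $a$, so on a small cube about $c\theta$ it is dominated by the integrable sum of its values at the vertices. Lemma \ref{L:asym} and dominated convergence now show that $\Psi$ is $C^1$ for $n>5$ and $a$ in this cube. They also show that, as $(n,a)\to(\infty,c\theta)$,
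\[-\nabla_a\Psi\to F(c\theta)H,\qquad n^2\partial_n\Psi\to(\beta-1)F(c\theta)\,\widetilde E[(X'-c\theta)w_{c\theta}].\]
The implicit function theorem and \eqref{E:kappa} give $n^2\,d\nu_p/dn\to(\beta-1)\kappa\theta$. Since $n=p/2-1+\beta$, this is the assertion.

\smallskip
\textbf{Step 3: proof of (b).} If $k\ge2$ and $\lambda$ is an eigenvector, rotate it onto the direction $e_1$. Then $X$ is truly skewed by \eqref{E:rep} and Corollary \ref{C:gauss}(a), with $S=|\theta|T$.

Conversely, let $X$ be truly skewed in the direction $u$. Both $\nu_2=\sqrt{2/\pi}\,\theta$ and $\lim\nu_p$ are multiples of $\theta$, so $u=\pm\theta/|\theta|$. Put $z=\nu_4-\nu_2$, a positive multiple of $u$, and $\Omega=\Cov X=\Sigma-\frac2\pi\theta\theta^\top$. Expanding the equation $E[(X-\nu_4)|X-\nu_4|^2]=0$ gives
\[(\operatorname{tr}\Omega+|z|^2)z+2\Omega z=E(T-ET)^3\,|\theta|^2\theta.\]
Hence $\theta$ is an eigenvector of $\Omega$, and so $\theta$ and $\lambda$ are eigenvectors of $\Sigma$. Since $E(T-ET)^3>0$, we also get $u=\theta/|\theta|$. Part (a) now excludes $k=1$.
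\end{proof}

\subsection{Proofs of results for Section \ref{S:plane}}

In this subsection an interval may be empty or unbounded.

\begin{lemma}\label{L:Descartes}
Let $m$ be a nonzero signed measure on $\R$ which is $\ge0$ on an interval $J$, is $\le0$ off $J$, and has no atom at an endpoint of $J$. Suppose that $L(y)=\int e^{xy}m(dx)$ converges absolutely at $y_1<y_2<y_3$. If $L(y_1)\ge0$ and $L(y_3)\ge0$, then $L(y_2)>0$.
\end{lemma}

\begin{proof}
The interior of $J$ is nonempty, since otherwise $L(y_1)<0$. Choose $A_1,A_3\ge0$ so that $A_1e^{(y_1-y_2)x}+A_3e^{(y_3-y_2)x}$ is less than $1$ in the interior of $J$ and greater than $1$ outside its closure. For bounded $J$, make this convex function equal to $1$ at both endpoints. For a half-line use one term, and for $J=\R$ use none. Integrating against $e^{xy_2}m(dx)$ gives $L(y_2)>A_1L(y_1)+A_3L(y_3)$.
\end{proof}

\begin{lemma}\label{L:valley}
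Let $\gamma>0$ and $(1-w)^{-1/2}e^{\gamma w}=\sum_{n\ge0}b_nw^n$. For every real $t$, the set $\{n\ge1:b_n/b_{n-1}<t\}$ is an interval of integers.
\end{lemma}

\begin{proof}
Differentiating the generating function gives $(n+1)b_{n+1}=(n+\frac12+\gamma)b_n-\gamma b_{n-1}$. So $y_n=b_n/b_{n-1}-1>-1$ satisfies
\[y_1=\gamma-\frac12,\qquad(n+1)y_{n+1}=\zeta(y_n),\qquad\zeta(y):=\frac{\gamma y}{1+y}-\frac12.\]
The function $\zeta$ is strictly increasing, is less than $y_1$, and is negative for $y<0$.

If $(y_n)$ is decreasing, we are done. Otherwise let $n$ be the first index with $y_{n+1}\ge y_n$. Then $(n+1)y_{n+1}<ny_n$: for $n=1$ because $\zeta<y_1$, and for $n\ge2$ because $y_n<y_{n-1}$. It follows that $y_n\le y_{n+1}<0$. Whenever $y_j\le y_{j+1}<0$, the recurrence gives
\[0>y_{j+2}\ge\frac{j+1}{j+2}\,y_{j+1}>y_{j+1}.\]
So the sequence decreases up to index $n$ and is nondecreasing afterwards.
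\end{proof}

\begin{lemma}\label{L:h}
Let $a>0$ and $G(x)=e^{-ax}\Phi(\alpha(a+x))$, and put
\[h(r)=\int_0^{2\pi}G(r\cos\omega)\cos\omega\,d\omega.\]
Then $h$ is bounded and not identically zero, and $\{r>0:h(r)>0\}$ is an interval.
\end{lemma}

\begin{proof}
The function $G$ is bounded, so $h$ is too. Put $\beta=a(1+\alpha^2)$. Then $G'+aG=Ke^{-\alpha^2x^2/2-\beta x}$ for a constant $K>0$, and hence
\[g(x):=G''(x)-a^2G(x)=-K(\alpha^2x+\beta+a)e^{-\alpha^2x^2/2-\beta x}.\]
Writing the Laplacian of $y\mapsto G(y_1)$ in polar coordinates, we obtain
\begin{equation}\label{E:Bessel}
h''+\frac{h'}r-\Big(a^2+\frac1{r^2}\Big)h=H(r):=\int_0^{2\pi}g(r\cos\omega)\cos\omega\,d\omega.
\end{equation}

We first find the signs of $H$. For $z>0$ put $u=z+\alpha^2$ and $w=\alpha^2/u$. Also put $\gamma=\beta^2/(2\alpha^2)$ and $A=\beta(\beta+a)-\alpha^2$. In Cartesian coordinates,
\begin{align*}
\int_0^\infty r^2e^{-zr^2/2}H(r)\,dr&=\sqrt{\frac{2\pi}z}\int_\R xg(x)e^{-zx^2/2}dx\\
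&=\frac{2\pi K}{u^2}(A-\beta^2w)(1-w)^{-1/2}e^{\gamma w}.
\end{align*}
Expand in powers of $w$ and use $\int_0^\infty r^{2n+3}e^{-ur^2/2}dr=2^{n+1}(n+1)!\,u^{-n-2}$. Uniqueness of Laplace transforms gives
\[H(r)=\pi Kre^{-\alpha^2r^2/2}\sum_{n\ge0}\frac{c_n}{(n+1)!}\Big(\frac{\alpha^2r^2}2\Big)^n,\qquad c_0=A,\quad c_n=Ab_n-\beta^2b_{n-1}.\]
The $c_n$ are not all zero, so $H$ and $h$ are not identically zero. The set $\{n:c_n<0\}$ is an interval of integers. This is clear if $A\le0$, and it follows from Lemma \ref{L:valley} if $A>0$. Apply Lemma \ref{L:Descartes} to the measure with mass $-c_n/(n+1)!$ at $n$, taking the finite endpoints of $J$ to be half-integers. It shows that $\{r>0:H(r)\le0\}$ is an interval.

The modified Bessel function $y(r)=I_1(ar)$ solves the homogeneous form of \eqref{E:Bessel}. It is positive and tends to infinity. The function $P=r(h'y-hy')=ry^2(h/y)'$ satisfies $P(0)=0$ and $P'=ryH$. So $P$ starts at $0$ and rises, falls, and rises again, where any stage may be absent. Hence $J=\{P<0\}$ is an interval.

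Since $h$ is bounded, $h/y\to0$ at infinity. If $J$ is empty, then $h/y$ is nondecreasing and so $h\le0$. Otherwise $h/y$ is nondecreasing to the left of $J$ and decreasing on $J$. To the right of $J$ it is nondecreasing with limit $0$, and hence nonpositive. In all cases $\{h>0\}$ is an interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:plane}]
Take $\lambda=\alpha e_1$. By Theorem \ref{T:lift}, $t_p$ is positive, and it is strictly increasing on $[1,2]$. It is continuous, as in the proof of Proposition \ref{P:key}. Theorem \ref{T:gen}(a) with $k=1$ gives $t_p\to\delta$ and $p^2t_p'\to-1/(2\delta)$, and integration gives the stated expansion. In particular $t_p>\delta>t_2$ for large $p$. So $t_p$ attains its maximum at some $p_*\in(2,\infty)$.

For $a>0$, polar coordinates about $ae_1$ give
\[V_p(a)=\frac{e^{-a^2/2}}{\pi}\int_0^\infty r^pe^{-r^2/2}h(r)\,dr,\]
with $h$ as in Lemma \ref{L:h}. Let $p_1<p_2<p_3$ and take $a=\min(t_{p_1},t_{p_3})$. Then $V_{p_1}(a)\ge0$ and $V_{p_3}(a)\ge0$. Lemma \ref{L:Descartes}, in the variable $x=\log r$, gives $V_{p_2}(a)>0$. Thus
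\[t_{p_2}>\min(t_{p_1},t_{p_3}).\]
It follows that $p_*$ is unique. Taking $p_3=p_*$ or $p_1=p_*$ gives strict monotonicity on either side. The last assertion now follows from Theorem \ref{T:main}.
\end{proof}

\section{Discussion}

\subsection{The role of dimension two}

For a standard skew-normal vector, the coordinates orthogonal to $\lambda$ affect the $p$-mean only through their squared length $\chi^2_{d-1}$. This variable vanishes for $d=1$ and has a log-concave density for $d\ge3$. For $d=2$ its density is log-convex. The same distinction appears in the factor $\beta-1=(d-3)/2$ of Lemma \ref{L:asym}, whose sign decides from which side $\nu_p$ approaches its limit.

The failure in the plane is not confined to the unmixed distribution. By Theorem \ref{T:plane} there are $a$ and $p_1<p_2<p_3$ for which the numbers $V_{p_i}(a)$ have signs $-,+,-$. These signs persist when $\xi\to1$ in probability with $E\xi^{p_3}$ bounded. So for each $\lambda\ne0$, the standard bivariate skew-$t$ distribution with sufficiently many degrees of freedom is not truly skewed.

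\subsection{The limiting direction}

Theorem \ref{T:gen} bears on the proposal to read $\lim\tau_p$ as the direction of skewness. For $k\ge3$ the limit is the direction of $\Sigma^{1/2}\lambda$, which need not be parallel to $\lambda$. For $k=1$ it is the opposite direction, and so the proposal gives the wrong sign for the standard bivariate skew-normal distribution.

\subsection{Remaining cases}

Theorem \ref{T:gen} does not cover $k=0$, which is the case for generic $(\Sigma,\lambda)$. There Corollary \ref{C:gauss}(a) gives a sufficient condition. If $\lambda$ is an eigenvector for the simple largest eigenvalue $x$ of $\Sigma$, then $X$ is truly skewed when the next eigenvalue is multiple or is at most $x/(1+\alpha^2)$. We do not have a full classification for $k=0$. Nor do we know which mixing variables $\xi$, if any, make $\xi Z$ truly skewed in the plane.

\end{document}
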